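# Stable Contraction of the Proximal Mapping: an Exact Criterion and a Sharp Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask when the proximal mapping of an equilibrium bifunction remains contractive, with the same constant, after an arbitrary convex term is added. For bifunctions that are convex and lower semicontinuous in the second variable, we prove that this *stable contraction* is equivalent to a four-point inequality. The criterion contains the contraction theorems of Hai and of Hai and Thuy, and it can hold when the usual Lipschitz-type conditions fail even locally. For bifunctions defined on a whole Hilbert space, we then prove a converse. On each ball of finite dimension $n\ge2$, stable contraction forces Antipin's Lipschitz-type condition in mean square. Near each fixed value of the first variable, it also forces that condition pointwise, with constant $L$, outside a set of measure $O(L^{-2})$. The exponent 2 is optimal in both statements, and both fail in dimension one.

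**Keywords:** equilibrium problem, proximal mapping, contractive mapping, Lipschitz-type condition, Hessian measure.

**AMS Subject Classification:** 47H09; 47H05; 26B25; 90C31; 90C33.

## 1 Introduction

Let $H$ be a real Hilbert space and $C\subset H$ a nonempty closed convex set. Throughout, $f:C\times C\to\mathbb R$ vanishes on the diagonal, and each $f(x,\cdot)$ is convex and lower semicontinuous. The equilibrium problem [2] asks for $x^*\in C$ with $f(x^*,y)\ge0$ for all $y\in C$. For every $\lambda>0$, its solutions are the fixed points of the proximal mapping

$$U_\lambda(x):=\operatorname{argmin}\{g(x,y):y\in C\},\qquad g(x,y):=\lambda f(x,y)+\tfrac12\|y-x\|^2. \tag{1.1}$$

It is therefore useful to know when $U_\lambda$ is contractive. Strong monotonicity and Mastroeni's Lipschitz-type condition [9], with suitable constants, give a quasicontraction; see the survey of Muu and Le [12]. Hai [6] obtained a contraction from a stronger condition involving finitely many auxiliary mappings. Hai and Thuy [7] admitted a second form of that condition and applied their theorem to equilibrium problems over the fixed points of a nonexpansive semigroup. They concluded by asking for a simpler condition.

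These theorems prove more than they state. Their hypotheses involve only $f(x,y)+f(y,x)$ and $f(x,y)+f(y,z)-f(x,z)$. Neither expression changes when $f$ is replaced by

$$f^\varphi(x,y):=f(x,y)+\varphi(y)-\varphi(x).$$

So the contraction survives, with the same constant, the addition of any convex cost or penalty $\varphi$. We call this property *stable contraction*, and we ask:

*Which bifunctions have a stably contractive proximal mapping, and how much Lipschitz-type continuity does this force?*

Theorem 1 answers the first part. Stable contraction is equivalent to one four-point inequality for $g$, with no auxiliary mappings. This is the weakest sufficient condition for contraction among those preserved by every substitution $f\mapsto f^\varphi$ with the same constant. It also yields the best constant in the theorem of Hai and Thuy, on twice their range of step sizes.

Theorems 2 and 3, our main results, answer the second part for $C=H$. The usual Lipschitz-type conditions need not hold everywhere. Nevertheless, on balls of finite dimension $n\ge2$, Antipin's condition [1] must hold in mean square, and we determine the sharp constant in the corresponding estimate for $g$. Near any fixed value of the first variable, it must also hold with constant $L$ outside a set of measure $O(L^{-2})$. Neither smoothness nor monotonicity is assumed. The results of [6, 7, 12] are sufficient conditions, and we know of no earlier converse.

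The exchange argument in Theorem 1 follows an idea from monotone comparative statics, where a conclusion required on a whole family of constraint sets is characterized by a four-point condition [10, 13, 16]. Translation submodularity [11] is a related notion. The converse uses a bound on Hessian measures due to Colesanti and Hug [4], and a covering argument in the spirit of the coverings by sections in [3], here without a doubling hypothesis.

Section 2 collects definitions and tools. The criterion is proved in Section 3 and the converse in Section 4. Section 5 contains the examples that establish sharpness.

## 2 Preliminaries

For a function $k$ of two variables, put

$$\Delta k(x,x';u,v):=k(x,u)-k(x,v)-k(x',u)+k(x',v).$$

By (1.1),

$$\Delta g(x,x';u,v)=\lambda\Delta f(x,x';u,v)-\langle x-x',u-v\rangle. \tag{2.1}$$

**Definition 1.** In the following inequalities, all points range over $C$. The bifunction $f$

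1. is *$\gamma$-strongly monotone*, with $\gamma>0$, if $f(x,y)+f(y,x)\le-\gamma\|x-y\|^2$;

2. satisfies *Mastroeni's condition* [9] if, for some $c_1,c_2>0$,
$$f(x,y)+f(y,z)-f(x,z)\ge-c_1\|x-y\|^2-c_2\|y-z\|^2;$$

3. satisfies *Antipin's condition* [1] with constant $L$ if
$$|\Delta f(x,x';u,v)|\le L\|x-x'\|\|u-v\|;$$

4. satisfies the *Hai–Thuy condition* [7] with constant $L=\sum_{i=1}^p\alpha_i\beta_i$ if one of the inequalities
$$f(x,y)+f(y,z)-f(x,z)\ge\sum_{i=1}^p\langle a_i(x,y),b_i(y-z)\rangle, \tag{2.2}$$
$$f(x,y)+f(y,z)-f(x,z)\ge\sum_{i=1}^p\langle a_i(y,z),b_i(x-y)\rangle \tag{2.3}$$
holds identically. Here $a_i$ and $b_i$ take values in $H$, $a_i(x,y)=-a_i(y,x)$, $\|a_i(x,y)\|\le\alpha_i\|x-y\|$, and $b_i$ is $\beta_i$-Lipschitz with $b_i(0)=0$.

Condition 3 implies condition 2, because the left side in condition 2 equals $\Delta f(x,y;y,z)$. For strongly monotone $f$, condition 4 implies condition 3 (Remark 1).

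**Definition 2.** Let $\tau\ge0$, and write

$$U_\lambda^\varphi(x):=\operatorname{argmin}\{g(x,y)+\lambda\varphi(y):y\in C\}$$

for the proximal mapping of $f^\varphi$. We call $U_\lambda$ *stably $\tau$-Lipschitz* if $U_\lambda^\varphi$ is $\tau$-Lipschitz for every continuous convex $\varphi:H\to\mathbb R$. If this holds for some $\tau<1$, we call $U_\lambda$ *stably contractive*.

**Definition 3.** Let $X,Y$ be convex subsets of Hilbert spaces, and let $k:X\times Y\to\mathbb R$ be convex and lower semicontinuous in its second variable. We say that $k$ satisfies $(F_\tau)$ if

$$k\big(x,(1-t)u+tv\big)+k\big(x',(1-t)v+tu\big)\le k(x,u)+k(x',v)$$

whenever $x,x'\in X$, $u,v\in Y$, $t\in[0,1]$ and $(1-t)\|u-v\|\ge\tau\|x-x'\|$.

This inequality is preserved by restrictions, translations, positive linear combinations, averages and pointwise limits. It holds for every function of $x$ alone and every convex function of $y$ alone. If $k$ satisfies $(F_\tau)$ and $\sigma$ is a $\delta$-Lipschitz mapping into $X$, then $k(\sigma(\cdot),\cdot)$ satisfies $(F_{\delta\tau})$.

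We write $k'(x,y;e)$ for the one-sided derivative of $k(x,\cdot)$ at $y$ in the direction $e$. For smooth $k$ we also write $\partial_ek$.

**Lemma 1.** *Let $k$ be as in Definition 3.*

(a) *Condition $(F_\tau)$ holds if and only if*

$$k'(x,y;e)\le k'(x',y+re;e) \tag{2.4}$$

*whenever $\|e\|=1$, $r\ge\tau\|x-x'\|$, and $y-\delta e,\ y+(r+\delta)e\in Y$ for some $\delta>0$.*

(b) *If $X,Y$ are open and $k$ is of class $C^2$, then $(F_\tau)$ holds if and only if $\|\nabla_x\partial_ek\|\le\tau\,\partial_e^2k$ on $X\times Y$ for every unit vector $e$.*

*Proof.* (a) Put $u=y$, $v=y+(r+s)e$ and $t=s/(r+s)$, where $s>0$. The nontrivial cases of $(F_\tau)$ then read

$$k(x,y+se)-k(x,y)\le k(x',y+(r+s)e)-k(x',y+re),\qquad r\ge\tau\|x-x'\|. \tag{2.5}$$

Dividing by $s$ and letting $s\downarrow0$ gives (2.4). Conversely, a finite lower semicontinuous convex function on a compact segment is absolutely continuous. Hence (2.5) follows by integrating (2.4).

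(b) Suppose (2.4) holds. Take $x'=x\pm sh$ with $\|h\|=1$ and $r=\tau s$, and differentiate at $s=0$. This gives $|\langle\nabla_x\partial_ek,h\rangle|\le\tau\partial_e^2k$.

Conversely, this inequality makes $s\mapsto\partial_ek(x+sh,y+\tau se)$ nondecreasing. That proves (2.4) for $r=\tau\|x-x'\|$, and convexity extends it to larger $r$. □

In $\mathbb R^n$, we denote Lebesgue measure by $|\cdot|$, the open ball of radius $R$ about $0$ by $B_R$, and $|B_1|$ by $\omega_n$. For a symmetric matrix $Q$, let $[Q]_2$ be the sum of its principal $2\times2$ minors. This number does not depend on the orthonormal basis.

A convex function that is $\Lambda$-Lipschitz on an open ball has a convex $\Lambda$-Lipschitz extension from that ball to $\mathbb R^n$, namely the supremum of its supporting affine functions at points of the ball.

The next lemma is a special case of the known bounds for Hessian measures; see [4]. We include a short proof.

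**Lemma 2.** *Let $n\ge2$, and let $\psi\in C^2(\mathbb R^n)$ be convex and $\Lambda$-Lipschitz on $B_R$. Then*

$$\int_{B_R}[D^2\psi]_2\le\binom n2\omega_nR^{n-2}\Lambda^2.$$

*Proof.* Extend $\psi|_{B_R}$ as above, and take the maximum with $\Lambda\|y\|-c$, where $c$ is so large that nothing changes on $B_R$. Do the same for $\frac12\|y\|^2$, with $R$ in place of $\Lambda$. Mollify these two functions at scale $\varepsilon$, obtaining $\psi_\varepsilon$ and $\chi_\varepsilon$.

For $t\ge0$, the smooth convex function $\chi_\varepsilon+t\psi_\varepsilon$ is $(R+t\Lambda)$-Lipschitz. It is also bounded below by $(R+t\Lambda)\|y\|$ minus a constant. The range of its gradient thus lies between $B_{R+t\Lambda}$ and the closure of that ball. The preimage of a regular value is convex and discrete, so it has at most one point. Sard's theorem and the area formula give

$$\int_{\mathbb R^n}\det(D^2\chi_\varepsilon+tD^2\psi_\varepsilon)=\omega_n(R+t\Lambda)^n.$$

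Both Hessians are positive semidefinite, so the integrand is a polynomial in $t$ with nonnegative coefficients. On $B_{R-\varepsilon}$ we have $D^2\chi_\varepsilon=I$, and there the coefficient of $t^2$ is $[D^2\psi_\varepsilon]_2$. Compare coefficients and let $\varepsilon\to0$. □

We also need two standard facts about the Hardy–Littlewood maximal operator $M$.

**Lemma 3.** [5, 8, 15] *There is a constant $C_n$, depending only on $n$, with the following properties.*

(a) *If $w$ is Lipschitz on an open ball $B\subset\mathbb R^n$ and $G:=\mathbf 1_B\|\nabla w\|$, then*
$$|w(u)-w(v)|\le C_n\|u-v\|\big(MG(u)+MG(v)\big)\quad\text{for all }u,v\in B.$$

(b) *For measurable $G\ge0$ and $K>0$,*
$$|\{MG>K\}|\le\frac{C_n}K\int_{\{G>K/2\}}G.$$

Part (a) follows from [5, Lemma 7.16], applied to the convex set $\{y\in B:\|y-u\|<2\|u-v\|\}$, by splitting the resulting potential into dyadic annuli. It holds at every pair of points because $w$ and the potential are continuous.

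## 3 Stable contraction of the proximal mapping

We first give the criterion, and then derive the earlier sufficient conditions from it.

**Theorem 1.** *For $\lambda>0$ and $\tau\ge0$, the following are equivalent.*

(i) *$U_\lambda$ is stably $\tau$-Lipschitz.*

(ii) *The function $g$ in (1.1) satisfies $(F_\tau)$ on $C\times C$.*

(iii) *$U_\lambda^\varphi$ is $\tau$-Lipschitz on $C$ for every lower semicontinuous convex $\varphi:H\to\mathbb R\cup\{+\infty\}$ that is finite at some point of $C$.*

*Proof.* (ii)⇒(iii). Let $u=U_\lambda^\varphi(x)$ and $v=U_\lambda^\varphi(x')$. These minimizers exist and are unique by strong convexity. Suppose that $\|u-v\|>\tau\|x-x'\|$. Then $(F_\tau)$ applies for some $t>0$. With $u_t=(1-t)u+tv$ and $v_t=(1-t)v+tu$, it combines with the convexity of $\varphi$ to give

$$g(x,u_t)+\lambda\varphi(u_t)+g(x',v_t)+\lambda\varphi(v_t)\le g(x,u)+\lambda\varphi(u)+g(x',v)+\lambda\varphi(v).$$

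The right side is the sum of the two minimum values. Hence $u_t\ne u$ is a second minimizer for $x$, a contradiction.

(iii)⇒(i) is immediate.

(i)⇒(ii). Otherwise, Lemma 1(a) provides admissible $x,x',y,e,r$ and a number $c$ with

$$g'(x,y;e)>c>g'(x',y+re;e).$$

The right derivative of a convex function is right continuous. We may therefore increase $r$ slightly and assume $r>\tau\|x-x'\|$.

Let $S=[y,y+re]$. On $S$, the function $G:=g(x,\cdot)-c\langle e,\cdot\rangle$ has its unique minimum at $y$, while $g(x',\cdot)-c\langle e,\cdot\rangle$ has its unique minimum at $y+re$. Define continuous convex functions $\varphi_j$ by

$$\lambda\varphi_j:=j\operatorname{dist}(\cdot,S)-c\langle e,\cdot\rangle.$$

The points $u_j=U_\lambda^{\varphi_j}(x)$ satisfy $G(u_j)+j\operatorname{dist}(u_j,S)\le G(y)$. Since $G$ is bounded below on $C$, we get $\operatorname{dist}(u_j,S)\to0$. Thus $\{u_j\}$ is relatively compact. By lower semicontinuity, each cluster point minimizes $G$ on $S$, so $u_j\to y$.

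Likewise $U_\lambda^{\varphi_j}(x')\to y+re$. Now (i) gives $r\le\tau\|x-x'\|$, a contradiction. □

By (iii), stable contraction also survives additional closed convex constraints. Theorem 1 and Lemma 1(b) give the following formula.

**Corollary 1.** *If $C=H$ and $f$ is of class $C^2$, the least stable Lipschitz constant of $U_\lambda$, possibly infinite, is*

$$\sup_{x,y\in H,\ \|e\|=1}\frac{\|e-\lambda\nabla_x\partial_ef(x,y)\|}{1+\lambda\,\partial_e^2f(x,y)}.$$

The convergence analysis in [7] uses a contraction constant of the form $1-c\lambda$ as $\lambda\to0$. In the stable setting, one step size suffices to obtain it.

**Corollary 2.** *Let $U_\lambda$ be stably $\tau$-Lipschitz with $\tau<1$. Then $U_{\theta\lambda}$ is stably $(1-\theta(1-\tau))$-Lipschitz for every $\theta\in(0,1]$.*

*Proof.* The function (1.1) for the step size $\theta\lambda$ is $g_\theta=\theta g+\frac{1-\theta}2\|y-x\|^2$. Put $\rho=\|x-x'\|$, and let $r\ge(\theta\tau+1-\theta)\rho$, so that $r\ge\tau\rho$. Strong convexity and (2.4) give

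$$g'(x',y+re;e)\ge g'(x',y+\tau\rho e;e)+r-\tau\rho\ge g'(x,y;e)+r-\tau\rho.$$

Consequently,

$$g_\theta'(x',y+re;e)-g_\theta'(x,y;e)\ge\theta(r-\tau\rho)+(1-\theta)(r-\rho)\ge0.$$

Apply Lemma 1(a) and Theorem 1. □

**Corollary 3.** *Let $C$ have more than one point. Suppose $f$ is $\gamma$-strongly monotone and satisfies the Hai–Thuy condition with constant $L$. Then, for every $\lambda>0$, $U_\lambda$ is stably $\tau$-Lipschitz with*

$$\tau=\sqrt{1-2\lambda\gamma+\lambda^2L^2}.$$

*In particular, it is stably contractive for $\lambda<2\gamma/L^2$.*

*Proof.* We have $\gamma\le L$ by [7, Proposition 1], so $\tau$ is real. Put $h=x-x'$ and $d=u-v$.

If (2.2) holds, add its instances for the triples $(x,x',v)$ and $(x',x,u)$. Strong monotonicity yields

$$\Delta f(x,x';u,v)\ge\gamma\|h\|^2-L\|h\|\|h-d\|.$$

Using (2.1) and $\lambda L\|h\|\|h-d\|\le\frac12\lambda^2L^2\|h\|^2+\frac12\|h-d\|^2$, we obtain

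$$-\Delta g(x,x';u,v)\le\tfrac12\big(\tau^2\|h\|^2+\|d\|^2\big).$$

Divide $[x,x']$ into $i$ equal parts and $[u,v]$ into $j$ equal parts. Summing the last inequality over the $ij$ cells gives

$$-\Delta g(x,x';u,v)\le\tfrac12\Big(\frac ji\tau^2\|h\|^2+\frac ij\|d\|^2\Big).$$

Take the infimum over $i,j$, and then interchange $u$ and $v$. This gives

$$|\Delta g(x,x';u,v)|\le\tau\|h\|\|d\|. \tag{3.1}$$

If (2.3) holds, use the triples $(x,u,v)$ and $(x',v,u)$. The same estimates result with $h$ and $d$ interchanged, and (3.1) follows again.

By (3.1) and strong convexity, for $r\ge\tau\|h\|$ we have

$$g'(x,y;e)\le g'(x',y;e)+\tau\|h\|\le g'(x',y+re;e).$$

Lemma 1(a) and Theorem 1 complete the proof. □

*Remark 1.* (a) Under (2.2), contraction for $\lambda<2\gamma/L^2$ is due to Hai [6]. The theorem of [7] covers both inequalities, with constant $1-\lambda\gamma/8$ for $\lambda<\gamma/L^2$. The constant in Corollary 3 is attained on $\mathbb R^2$ by $f(x,y)=\langle Fx,y-x\rangle$, where $F$ is $L$ times the rotation through $\arccos(\gamma/L)$.

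(b) Dividing (3.1) by $\lambda$ and letting $\lambda\to\infty$ gives Antipin's condition with constant $L$.

## 4 Lipschitz-type continuity forced by stable contraction

In this section, we argue in the opposite direction, from the proximal mapping to the bifunction.

**Assumption 4.1.**

**(A1)** *$C=H$.*

**(A2)** *$U_\lambda$ is stably $\tau$-Lipschitz for some $\lambda>0$ and $\tau>0$.*

**(A3)** *$B$ is an open ball of radius $R$ in an affine subspace $E\subset H$ of finite dimension $n\ge2$.*

We identify $E$ isometrically with $\mathbb R^n$ and $B$ with $B_R$. The symbol $\nabla$ denotes the gradient along $E$ in the second variable. It exists almost everywhere, by convexity. The first variable still ranges over all of $H$.

The restriction $n\ge2$ enters through the following lemma.

**Lemma 4.** *Let $Q$ be a symmetric $n\times n$ matrix, $n\ge2$, and let $b\in\mathbb R^n$. If $|\langle b,e\rangle|\le\langle Qe,e\rangle$ for all unit vectors $e$, then $\|b\|^2\le\frac4{n-1}[Q]_2$.*

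*Proof.* Choose an orthonormal basis with $b=\|b\|e_1$. For $j\ge2$ and $d=\alpha e_1+\beta e_j$, homogeneity gives

$$Q_{11}\alpha^2+2Q_{1j}\alpha\beta+Q_{jj}\beta^2\ge|\langle b,d\rangle|\,\|d\|\ge\|b\|\,|\alpha\beta|.$$

Choose the sign of $\alpha\beta$ so that $Q_{1j}\alpha\beta\le0$, and take the discriminant. We obtain

$$Q_{11}Q_{jj}\ge\big(|Q_{1j}|+\tfrac12\|b\|\big)^2\ge Q_{1j}^2+\tfrac14\|b\|^2.$$

Thus $n-1$ of the principal $2\times2$ minors are at least $\frac14\|b\|^2$. The others are nonnegative, since $Q$ is positive semidefinite. □

**Theorem 2.** *Let Assumption 4.1 hold, and let $x,x'\in H$. If $g(z,\cdot)$ is $\Lambda$-Lipschitz on $B$ for all $z\in[x,x']$, then*

$$\frac1{|B|}\int_B\|\nabla g(x,y)-\nabla g(x',y)\|^2\,dy\le2n\Big(\frac{\tau\Lambda}R\Big)^2\|x-x'\|^2. \tag{4.1}$$

*Such a $\Lambda$ always exists: one may take the Lipschitz constant of $g(x,\cdot)$ on the concentric ball in $E$ of radius $R+\tau\|x-x'\|$.*

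*Proof.* By Theorem 1, $g$ satisfies (2.4). Hence

$$g'(z,y;e)\le g'(x,y+\tau\|z-x\|e;e), \tag{4.2}$$

which proves the last assertion.

Write $x'=x+\rho h$ with $\rho>0$ and $\|h\|=1$, and put

$$k(s,y):=g(x+sh,y)-g(x+sh,0),\qquad(s,y)\in\mathbb R\times\mathbb R^n.$$

This function satisfies $(F_\tau)$.

**Claim 1.** The function $k$ is continuous.

By (4.2), the functions $k(s,\cdot)$ are Lipschitz on bounded sets, uniformly for bounded $s$. For $y\ne0$, apply (2.5) at the origin with $e=y/\|y\|$ and $r=\tau|s-s'|$. It gives

$$k(s,y)\le k(s',y+re)-k(s',re).$$

Since $k(s',0)=0$, it follows that $k(s,y)\le k(s',y)+O(|s-s'|)$ locally uniformly. Interchanging $s$ and $s'$ proves the claim.

Let $k_\varepsilon$ be the mollification of $k$ in $(s,y)$ at a small scale $\varepsilon$. It is an average of translates of $k$, so it satisfies $(F_\tau)$.

**Claim 2.** For $s\in[\varepsilon,\rho-\varepsilon]$,

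$$\int_{B_{R-\varepsilon}}\|\partial_s\nabla k_\varepsilon(s,y)\|^2\,dy\le2n\,\omega_nR^{n-2}\tau^2\Lambda^2=:J.$$

By Lemma 1(b), we may apply Lemma 4 with $b=\partial_s\nabla k_\varepsilon$ and $Q=\tau D_y^2k_\varepsilon$. Therefore

$$\|\partial_s\nabla k_\varepsilon\|^2\le\frac{4\tau^2}{n-1}[D_y^2k_\varepsilon]_2.$$

For the stated values of $s$, the convex function $k_\varepsilon(s,\cdot)$ is $\Lambda$-Lipschitz on $B_{R-\varepsilon}$. Lemma 2 now proves the claim.

Integration in $s$ and the Cauchy–Schwarz inequality yield

$$\int_{B_{R-\varepsilon}}\|\nabla k_\varepsilon(\rho-\varepsilon,y)-\nabla k_\varepsilon(\varepsilon,y)\|^2\,dy\le J\rho^2.$$

By Claim 1, the convex functions $k_\varepsilon(\varepsilon,\cdot)$ and $k_\varepsilon(\rho-\varepsilon,\cdot)$ converge to $k(0,\cdot)$ and $k(\rho,\cdot)$. Their gradients converge wherever the limits are differentiable [14, Theorem 24.5]. Fatou's lemma gives (4.1). □

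*Remark 2.* Antipin's condition bounds the essential supremum of $\|\nabla f(x,\cdot)-\nabla f(x',\cdot)\|$ by $L\|x-x'\|$. Theorem 2 gives the same bound for its root mean square on $B$, with

$$L=\lambda^{-1}\big(1+\sqrt{2n}\,\tau\Lambda/R\big).$$

Chebyshev's inequality, applied to (4.1), produces an exceptional set that depends on $x'$. To obtain one set that serves for all nearby $x'$, we prove a maximal inequality for a single convex function.

Let $\psi:\mathbb R^n\to\mathbb R$ be convex and differentiable at $y$. Call $(m,s)\in\mathbb R^n\times(0,\infty)$ a *cutting pair* at $y$ if

$$\psi(y+z)\ge\psi(y)+\langle m,z\rangle\quad\text{whenever }\|z\|=s.$$

Define

$$\ell_\psi(y):=\sup\Big\{\frac{\|m-\nabla\psi(y)\|}s:(m,s)\text{ is a cutting pair at }y\Big\},$$

and set $\ell_\psi=0$ on the null set where $\psi$ is not differentiable.

**Lemma 5.** *Let $n\ge2$, and let $\psi:\mathbb R^n\to\mathbb R$ be convex and $\Lambda$-Lipschitz. Then $\ell_\psi$ is measurable and*

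$$|\{y\in B_R:\ell_\psi(y)>K\}|\le A_nR^{n-2}\Lambda^2K^{-2}\quad\text{for all }K>0,$$

*where $A_n$ depends only on $n$.*

*Proof.* The set $\Omega$ of differentiability points is Borel, and $\nabla\psi$ is continuous on it [14, Theorem 25.5]. Every cutting pair has $\|m\|\le\Lambda$. By compactness, the points admitting a cutting pair with

$$1/j\le s\le j,\qquad\|m-\nabla\psi(y)\|\ge(K+1/j)s$$

form a relatively closed subset of $\Omega$. The union of these sets over $j\ge1$ is $\{\ell_\psi>K\}$, which is therefore Borel.

We first treat $n=2$. Recall the $\varepsilon$-subdifferential

$$\partial_\varepsilon\psi(y):=\{\xi:\psi(y+z)\ge\psi(y)+\langle\xi,z\rangle-\varepsilon\text{ for all }z\}.$$

It is a convex subset of the closed disc of radius $\Lambda$.

**Claim 1.** If $\ell_\psi(y)>K$, there are $\varepsilon_y>0$, a point $\xi_y$, and a closed rectangle $W_y$ centred at $0$ such that

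$$\xi_y+2W_y\subset\partial_{\varepsilon_y}\psi(y),\qquad|W_y|\ge K\varepsilon_y/24. \tag{4.3}$$

Put $q=\nabla\psi(y)$ and take a cutting pair with $\|m-q\|>Ks$. Consider the concave function

$$\Phi(z):=\langle m,z\rangle-\psi(y+z)+\psi(y).$$

It vanishes at $0$, has a nonzero gradient there, and is nonpositive on the circle $\|z\|=s$. Its maximum $\beta$ on the disc $\|z\|\le s$ is thus positive and is attained at an interior point $z_0$.

Let $\|\eta\|\le a:=\beta/(2s)$. The concave function $\Phi+\langle\eta,\cdot\rangle$ is at most $\beta/2$ on the circle and exceeds $\beta/2$ at $z_0$. Hence it is at most $\beta/2$ outside the disc. Inside the disc it is at most $3\beta/2$. This means that $m+\eta\in\partial_{\varepsilon_y}\psi(y)$, where $\varepsilon_y:=3\beta/2$.

Let $\nu$ be a unit vector orthogonal to $m-q$. The convex set $\partial_{\varepsilon_y}\psi(y)$ contains both $[q,m]$ and $[m-a\nu,m+a\nu]$. So it contains the rectangle

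$$\tfrac12[q,m]+\tfrac12[m-a\nu,m+a\nu],$$

whose area is $\frac12\|m-q\|a\ge K\beta/4=K\varepsilon_y/6$. Writing this rectangle as $\xi_y+2W_y$ proves the claim.

**Claim 2.** $|\{\ell_\psi>K\}|\le72\cdot24^2\,\pi\Lambda^2K^{-2}$.

By (4.3), the numbers $\varepsilon_y$ have a finite upper bound $\bar\varepsilon$. For $j=0,1,\dots$ in turn, consider the rectangles $\xi_y+W_y$ with $2^{-j-1}\bar\varepsilon<\varepsilon_y\le2^{-j}\bar\varepsilon$. Select a maximal subfamily whose members are disjoint from one another and from all rectangles selected earlier. Each stage is finite by (4.3). Denote the selected data by $y_i,\varepsilon_i,\xi_i,W_i$. Disjointness gives

$$\sum_i|W_i|\le\pi\Lambda^2. \tag{4.4}$$

Suppose $\ell_\psi(y)>K$. By maximality, there are an index $i$ with $\varepsilon_y\le2\varepsilon_i$ and a point $\xi\in(\xi_y+W_y)\cap(\xi_i+W_i)$. For every $w\in W_i$ we have $\xi+w\in\xi_i+2W_i$. Thus (4.3) gives

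$$\psi(y)\ge\psi(y_i)+\langle\xi+w,y-y_i\rangle-\varepsilon_i,$$
$$\psi(y_i)\ge\psi(y)+\langle\xi,y_i-y\rangle-\varepsilon_y.$$

Adding these inequalities, we find $\langle w,y-y_i\rangle\le3\varepsilon_i$ for all $w\in W_i$. That is, $y\in y_i+3\varepsilon_iW_i^\circ$, where the polar set $W_i^\circ$ is a rhombus of area $8/|W_i|$. By (4.3),

$$|\{\ell_\psi>K\}|\le\sum_i\frac{72\varepsilon_i^2}{|W_i|}\le\frac{72\cdot24^2}{K^2}\sum_i|W_i|.$$

Together with (4.4), this proves the claim.

Now let $n\ge2$ be arbitrary. Let $Z_i$ consist of the points of $\Omega$ that admit a cutting pair with

$$|\langle m-\nabla\psi(y),e_i\rangle|>Ks/\sqrt n.$$

These sets are Borel, as above, and $Z_1,\dots,Z_n$ cover $\{\ell_\psi>K\}$. Fix $j\ne i$, and let $P$ be any plane parallel to $e_i$ and $e_j$. Projecting $m$ onto these two directions turns a cutting pair at $y\in P$ into a cutting pair for $\psi|_P$. Hence

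$$Z_i\cap P\subset\{\ell_{\psi|_P}>K/\sqrt n\}.$$

Claim 2 and Fubini's theorem give

$$|Z_i\cap B_R|\le(2R)^{n-2}\cdot72\cdot24^2\,\pi n\Lambda^2K^{-2}.$$

Summing over $i$ finishes the proof. □

**Theorem 3.** *Let Assumption 4.1 hold. Fix $x\in H$, and let $\Lambda$ be a Lipschitz constant of $g(x,\cdot)$ on the concentric ball $2B$. For every $t>0$ there is a measurable set $Z\subset B$ with*

$$|Z|\le c_nt^{-2}|B|$$

*such that*

$$|\Delta g(x,x';u,v)|\le t\,\frac{\tau\Lambda}R\,\|x-x'\|\|u-v\| \tag{4.5}$$

*for all $u,v\in B\setminus Z$ and all $x'\in H$ with $\|x-x'\|\le R/\tau$. The constant $c_n$ depends only on $n$. For the same points, $f$ satisfies Antipin's inequality with $L=\lambda^{-1}(1+t\tau\Lambda/R)$.*

*Proof.* Let $\psi$ be a convex $\Lambda$-Lipschitz extension of $g(x,\cdot)|_{2B}$ to $\mathbb R^n$. Take $x'$ with $0<r:=\tau\|x-x'\|\le R$, and put $w:=g(x',\cdot)-g(x,\cdot)$. This function is Lipschitz on $B$.

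For almost every $y\in B$, both $p=\nabla g(x',y)$ and $q=\nabla\psi(y)$ exist. For every unit vector $e\in\mathbb R^n$, the point $y+re$ lies in $2B$. So Theorem 1 and (2.4) give $\langle p,e\rangle\le\psi'(y+re;e)$. By convexity,

$$\psi(y+2re)\ge\psi(y+re)+r\langle p,e\rangle\ge\psi(y)+r\langle p+q,e\rangle.$$

Thus $\big(\frac12(p+q),2r\big)$ is a cutting pair at $y$, and

$$\|\nabla w(y)\|\le4\tau\|x-x'\|\,\ell_\psi(y)\quad\text{for almost every }y\in B. \tag{4.6}$$

The function $\Theta:=M(\mathbf 1_B\ell_\psi)$ does not depend on $x'$. Integrating the bound of Lemma 5 gives

$$\int_{B\cap\{\ell_\psi>K/2\}}\ell_\psi\le4A_nR^{n-2}\Lambda^2K^{-1}.$$

By Lemma 3(b),

$$|\{\Theta>K\}|\le4C_nA_nR^{n-2}\Lambda^2K^{-2}.$$

Choose $K=t\Lambda/(8C_nR)$ and $Z=B\cap\{\Theta>K\}$. Then $|Z|\le c_nt^{-2}|B|$. For $u,v\in B\setminus Z$, Lemma 3(a) and (4.6) yield

$$|w(u)-w(v)|\le8C_nK\tau\|x-x'\|\|u-v\|.$$

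This is (4.5). The assertion about $f$ follows from (2.1). □

## 5 Examples

In all examples, $C=H$ and $f$ is strongly monotone. The first shows that Antipin's condition cannot simply replace the Hai–Thuy condition in Corollary 3.

*Example 1.* Let $H=\mathbb R$, $P(w)=\sqrt{1+w^2}-1$, and

$$f(x,y)=xw+\tfrac14w^2+\tfrac18\sin(32x)P(w),\qquad w=y-x.$$

We have $0\le P(w)\le w^2/2$, $|P'|\le1$ and $0<P''\le1$. Hence $f(x,\cdot)$ is convex, $f$ is $\frac38$-strongly monotone, and $|f_{xy}|\le5$. In particular, Antipin's condition holds.

Write $U_\lambda(x)=x+w(x)$. Then

$$(1+\lambda/2)w+\lambda x+\tfrac\lambda8\sin(32x)P'(w)=0.$$

At $x_j=j\pi/16$ we obtain $w(x_j)=-\lambda x_j/(1+\lambda/2)\to-\infty$. Implicit differentiation gives

$$U_\lambda'(x_j)=1-\frac{\lambda\big(1+4P'(w(x_j))\big)}{1+\lambda/2}\longrightarrow1+\frac{3\lambda}{1+\lambda/2}.$$

So there is no $\lambda>0$ for which $U_\lambda$ is nonexpansive.

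The remaining examples have $\lambda=1$ and

$$f(x,y)=\langle x,y-x\rangle+k(x,y)-k(x,x).$$

Up to a function of $x$, we then have $g(x,y)=\frac12\|y\|^2+k(x,y)$. Moreover,

$$f(x,y)+f(y,x)=-\|x-y\|^2-\Delta k(x,y;x,y). \tag{5.1}$$

*Example 2 (stable contraction without Mastroeni's condition).* Let $H\ne\{0\}$ and $k(x,y)=\|y+x/4\|^{3/2}$. The Hessian of $\psi_\varepsilon(z)=(\|z\|^2+\varepsilon)^{3/4}$ lies between $\mu I$ and $2\mu I$, where $\mu=\frac34(\|z\|^2+\varepsilon)^{-1/4}$. By Lemma 1(b), $k_\varepsilon(x,y)=\psi_\varepsilon(y+x/4)$ satisfies $(F_{1/2})$. Also, $\Delta k_\varepsilon(x,y;x,y)\ge0$, since it is an average of values of $\frac14\langle D^2\psi_\varepsilon(\cdot)(x-y),x-y\rangle$.

Letting $\varepsilon\to0$, we see that $U_1$ is stably $\frac12$-Lipschitz and $f$ is 1-strongly monotone. However,

$$f(x,-x)+f(-x,x)=-4\|x\|^2-2\big((5/4)^{3/2}-(3/4)^{3/2}\big)\|x\|^{3/2}.$$

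This violates Mastroeni's condition for the triples $(x,-x,x)$ as $x\to0$. Thus conditions 2, 3 and 4 of Definition 1 all fail on every ball about the solution $x^*=0$.

*Example 3 (the constant $2n$ is sharp).* Let $H=\mathbb R^n$, $\tau>0$, $A>0$ and $N\ge4$. For $\sigma\ge0$, put

$$\kappa(\sigma,y)=\frac{\|y\|^N}N+\sigma\,\frac{2\sqrt{N-2}}{N-1}\|y\|^{N-1}.$$

For $y\ne0$ and a unit vector $e$, write $\alpha=\langle y,e\rangle/\|y\|$. Then

$$|\partial_\sigma\partial_e\kappa|=2\sqrt{N-2}\,|\alpha|\,\|y\|^{N-2}\le\big(1+(N-2)\alpha^2\big)\|y\|^{N-2}\le\partial_e^2\kappa.$$

By Lemma 1(b) and continuity, $\kappa$ satisfies $(F_1)$. Taking $k(x,y)=A\kappa(\tau\|x\|,y)$ therefore makes $U_1$ stably $\tau$-Lipschitz. The quantity $\Delta k(x,y;x,y)$ is a positive multiple of $(\|x\|-\|y\|)(\|x\|^{N-1}-\|y\|^{N-1})$, so $f$ is 1-strongly monotone.

In Theorem 2, take $B=B_1$, $x=0$ and $\Lambda=1+A+2A\tau\sqrt{N-2}\,\|x'\|$. The left side of (4.1), divided by $\tau^2\Lambda^2\|x'\|^2$, equals

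$$\frac{A^2}{\Lambda^2}\cdot\frac{4n(N-2)}{n+2N-4}.$$

Let $x'\to0$, and then let $A,N\to\infty$. The limit is $2n$, so the constant in (4.1) is optimal for every $n\ge2$ and $\tau>0$.

*Example 4 (the exponent 2 is sharp).* Let $H=\mathbb R^n$, $n\ge2$, and

$$k(x,y)=\sqrt{y_1^2+(x_1/4)^4}.$$

For $\sigma>0$, put $D=\sqrt{y_1^2+\sigma^4}$ and $\kappa(\sigma,y)=\frac12\|y\|^2+D$. Let $e$ be a unit vector with first coordinate $\alpha$. Since $|y_1|\sigma\le D^{3/2}$,

$$|\partial_\sigma\partial_e\kappa|=\frac{2|\alpha y_1|\sigma^3}{D^3}\le\frac{2|\alpha|\sigma^2}{D^{3/2}}\le1+\frac{\alpha^2\sigma^4}{D^3}=\partial_e^2\kappa.$$

Thus $\kappa$ satisfies $(F_1)$, including $\sigma=0$ by continuity. Substituting $\sigma=|x_1|/4$ shows that $U_1$ is stably $\frac14$-Lipschitz.

To check strong monotonicity, let $a=|x_1|\le b=|y_1|$ and $\Gamma(s,t)=\sqrt{t^2+(s/4)^4}$. If $b\ge2a$, then

$$-\Delta k(x,y;x,y)\le\Gamma(b,a)-\Gamma(a,a)\le\frac{b^2-a^2}{16}\le\frac3{16}(b-a)^2.$$

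If $b<2a$, then $\sigma:=s/4\le t/2$ for $(s,t)\in[a,b]^2$. On this square,

$$|\Gamma_{st}|=\frac{t\sigma^3}{2\Gamma^3}\le\frac{t^2\sigma^2}{4\Gamma^3}\le\frac14,$$

so $-\Delta k(x,y;x,y)\le\frac14(b-a)^2$. By (5.1), $f$ is $\frac34$-strongly monotone.

Take $B=B_1$, $x=0$, $x'=4\sigma e_1$ and $w=g(x',\cdot)-g(x,\cdot)$. On the slab $S_\sigma=B\cap\{0<y_1<\sigma^2\}$,

$$\frac{\partial w}{\partial y_1}=\frac{y_1}D-1<-\frac14.$$

For small $\sigma$, the measure of $S_\sigma$ is comparable to $\sigma^2$. Hence $\|\nabla w\|_{L^p(B)}\ge c\sigma^{2/p}$, which is not $O(\|x-x'\|)$ when $p>2$. Theorem 2 therefore has no analogue for any $p>2$.

In Theorem 3, take $\Lambda=3$, $t\ge1$ and $\sigma=1/(13t)$. The right side of (4.5) becomes $\frac3{13}\|u-v\|$. So (4.5) fails for any two distinct points of $S_\sigma$ on a line parallel to $e_1$. Every admissible set $Z$ must then contain almost all of $S_\sigma$, which gives $|Z|\ge ct^{-2}$.

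*Example 5 (stability and $n\ge2$ are needed).* Let $H=\mathbb R^n$, $n\ge1$, and $k(x,y)=|y_1+x_1/2|$. As in Example 2, $f$ is 1-strongly monotone. The proximal mapping is

$$U_1(x)=\max\{-1,\min\{1,-x_1/2\}\}\,e_1,$$

which is contractive with constant $\frac12$. For $n=1$ it is even stably $\frac12$-Lipschitz. Indeed, if $r\ge|x-x'|/2$, the point $y+re+x'/2$ is obtained from $y+x/2$ by a nonnegative step in the direction $e$, and (2.4) follows from convexity.

For $x=0$ and $x'=-2\sigma e_1$, the function $w=g(x',\cdot)-g(x,\cdot)$ has $\partial w/\partial y_1=-2$ on $\{0<y_1<\sigma\}$. With $B=B_1$, the left side of (4.1) has order $\sigma$, while the right side has order $\sigma^2$. Arguing as in Example 4, every exceptional set for (4.5) has measure at least $c/t$ for large $t$.

Theorems 2 and 3 thus fail for $n=1$. They also fail for every $n\ge2$ if stable contraction is weakened to contraction.

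## 6 Conclusions

We have studied the form of contraction that the theorems of [6, 7] implicitly provide, namely contraction that survives every convex perturbation. There are three findings.

1. Stable contraction is equivalent to the four-point inequality $(F_\tau)$ for some $\tau<1$. If it holds at one step size, it holds at all smaller ones, with a constant of the form $1-c\lambda$.

2. For strongly monotone bifunctions, the conditions of Mastroeni and Antipin are neither necessary nor sufficient for stable contraction.

3. When $C=H$, Antipin's condition is nevertheless necessary on balls of finite dimension $n\ge2$, both in mean square and in the pointwise sense of Theorem 3. The constant in (4.1) and the exponent 2 in both theorems are optimal.

We have not characterized contraction of the single mapping $U_\lambda$, which is a strictly weaker property by Example 5 and Theorem 2. Nor have we determined the best constant $c_n$ in Theorem 3.

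## References

[1] A.S. Antipin. The convergence of proximal methods to fixed points of extremal mappings and estimates of their rate of convergence. *Comput. Math. Math. Phys.*, **35**(5):539–551, 1995.

[2] E. Blum and W. Oettli. From optimization and variational inequalities to equilibrium problems. *Math. Student*, **63**:123–145, 1994.

[3] L.A. Caffarelli and C.E. Gutiérrez. Real analysis related to the Monge–Ampère equation. *Trans. Amer. Math. Soc.*, **348**(3):1075–1092, 1996.

[4] A. Colesanti and D. Hug. Steiner type formulae and weighted measures of singularities for semi-convex functions. *Trans. Amer. Math. Soc.*, **352**(7):3239–3263, 2000.

[5] D. Gilbarg and N.S. Trudinger. *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Springer, Berlin, 1983.

[6] T.N. Hai. Contraction of the proximal mapping and applications to the equilibrium problem. *Optimization*, **66**(3):381–396, 2017.

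[7] T.N. Hai and L.Q. Thuy. Contraction-mapping algorithm for the equilibrium problem over the fixed point set of a nonexpansive semigroup. *Math. Model. Anal.*, **24**(1):43–61, 2019.

[8] P. Hajłasz. Sobolev spaces on an arbitrary metric space. *Potential Anal.*, **5**(4):403–415, 1996.

[9] G. Mastroeni. On auxiliary principle for equilibrium problems. In *Equilibrium Problems and Variational Models*, pp. 289–298. Kluwer, 2003.

[10] P. Milgrom and C. Shannon. Monotone comparative statics. *Econometrica*, **62**(1):157–180, 1994.

[11] K. Murota. *Discrete Convex Analysis*. SIAM, Philadelphia, 2003.

[12] L.D. Muu and X.T. Le. On fixed point approach to equilibrium problem. arXiv:2104.13283, 2021.

[13] J.K.-H. Quah. The comparative statics of constrained optimization problems. *Econometrica*, **75**(2):401–431, 2007.

[14] R.T. Rockafellar. *Convex Analysis*. Princeton University Press, Princeton, 1970.

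[15] E.M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, Princeton, 1970.

[16] D.M. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.*, **26**(2):305–321, 1978.
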